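# Global Factors under Partial Exposure and Correlated Industry Shocks: A Parsimony Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical panel data models usually separate global from industry-specific factors by assuming either that (1) the specific factors are nearly uncorrelated across industries, or that (2) every industry is exposed to every global direction. We ask which factors are global when both assumptions fail. We define the global space as the one that represents the panel most cheaply, at a chosen price per global factor, and give a necessary and sufficient condition for a space to be the unique solution. We then estimate it by reweighted principal components and one least squares step.

Suppose that the condition holds with a fixed angular margin, that each industry has boundedly many strong factors, that the errors are weakly dependent, and that a preliminary slope estimator $\widehat\beta$ has error $O_P(\underline N^{-1/2}+T^{-1/2})$. Then the numbers of factors in both layers are estimated consistently, and the global space is estimated with error $O_P(\mathbb N^{-1/2}+\underline N^{-1}+T^{-1}+\|\widehat\beta-\beta_0\|)$. Here $T$ is the number of periods, $\mathbb N$ the total number of series and $\underline N$ the size of the smallest industry. The number of industries may be fixed. The margin condition holds in an example where no two industries share a factor and the pooled covariance matrix does not determine the global space.

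## 1 Introduction

Following Moench et al. (2013), Choi et al. (2018) and Andreou et al. (2019), a growing literature splits the common component of a grouped panel into global and group-specific factors. Feng, Gao and Peng (2021), henceforth FGP, bring this structure to convergence regressions for 23 manufacturing industries. They attribute 28% of the residual variance to one global factor and 57% to 92 industry-specific factors. Such a finding presupposes that the two layers can be told apart. Yet any set of time series can be declared global, and the remainder industry-specific, without changing the fit. The existing ways of removing this ambiguity leave three problems.

The first problem concerns correlation. FGP extract the global factors from a covariance matrix pooled over $L\to\infty$ industries. They require the matrix of all specific factors to have spectral norm $O_P(\sqrt T\vee\sqrt L)$, as do Feng et al. (2024). This fails when the specific factors have a common positive correlation, and also when they are random walks.

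The second problem concerns exposure. Another strand takes the global space to be the intersection of the groups' factor spaces (Andreou et al., 2019; Feng et al., 2018; Choi et al., 2023). Sharp rates are available for this target (Yang and Ma, 2025; Song et al., 2026), and correlated specific factors are allowed. However, every industry must then contain the whole global space. This fails as soon as the loadings on two global shocks are proportional within one industry.

The third problem arises when the first two occur together. Each industry may respond to its own combination of a few global shocks, while the specific factors are strongly correlated. No direction need then be common to even two industries, so a search for partially shared directions (Gaynanova and Li, 2019; Prothero et al., 2024) has nothing to find. We know of no identification result or estimator for this case.

We address the three problems by calling a space global when it pays for itself in specific factors saved. Our contributions are as follows.

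1. We characterise when the true global space is the unique most parsimonious one. If the specific factors have a joint density, their correlation and persistence do not enter the resulting sufficient condition.
2. Under an angular version of the identification condition, with boundedly many factors per industry, we prove a finite-sample recovery bound whose constants do not depend on $L$ or $T$. It applies to the output of an explicit iteration.
3. With strong factors, weakly dependent errors and a fixed margin, one further step attains the known-loadings rate $\mathbb N^{-1/2}$, provided $\mathbb N=O((\underline N\wedge T)^2)$ and the slope is estimated at least that accurately.
4. We show by example that neither pooling nor intersecting can recover the global space under our margin condition.

Several tools are borrowed. The chain of parsimonious spaces is the filtration of Harder and Narasimhan (1975), in the linear-algebra form of Faltings and Wüstholz (1994). Parts 1 and 2 of Theorem 2.1 follow their standard argument. Our iteration is a regularised form of the estimator of Tyler (1987), which Auderset et al. (2008) extend to subspace data. Hardt and Moitra (2013) and Zhang (2016) use such scalings to find a subspace containing many data points, which corresponds to one factor per industry. Franks et al. (2023) and Hirai and Sakabe (2024) compute related subspaces from exact data.

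Lemma A.1 is a Gaussian Brascamp–Lieb inequality (Bennett et al., 2008; Maldague, 2022), and our margin is a form of the "perceptivity" of Bénard and He (2025). Their bound has a factor depending on the ambient dimension, which we must avoid because $T\to\infty$. The new step is the statistical theory. A generic perturbation destroys the exact intersections that define the filtration, and we show that it can nevertheless be recovered with error linear in the noise.

Section 2 develops the method, Section 3 gives the example and Section 4 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\sigma_k(\cdot)$ for the $k$-th largest singular value, and $C^+$ for the Moore–Penrose inverse. A subspace and a matrix holding an orthonormal basis of it share one symbol. $P_H$ is the orthogonal projection on $H$, $M_H=I-P_H$, and $[L]=\{1,\dots,L\}$.

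## 2 The Methodology

### 2.1 The Setup

The model of FGP is
$$y_{ijt}=x_{ijt}^\top\beta_0+\gamma_{ij}^{G\top}f_t^G+\gamma_{ij}^{S\top}f_{it}^S+\varepsilon_{ijt},$$
for industries $i\in[L]$, countries $j\in[N_i]$ and periods $t\in[T]$. The number of regressors is fixed. Put $\mathbb N=\sum_iN_i$, $\underline N=\min_iN_i$ and $w_i=N_i/\mathbb N$. In terms of $T\times N_i$ matrices,
$$Y_i=\sum_k\beta_{0k}X_{ik}+C_i+\mathcal E_i,\qquad C_i=F^G\Gamma_i^{G\top}+F_i^S\Gamma_i^{S\top}.\tag{2.1}$$
Factors and loadings are treated as fixed unless stated otherwise. Define the subspaces of $\mathbb R^T$
$$U_i=\operatorname{col}(C_i),\qquad G=\operatorname{col}(F^G),\qquad A_i=U_i\cap G,\qquad S_i=M_GU_i,$$
with dimensions $r_i$, $g$, $a_i$ and $l_i=r_i-a_i$. We call $A_i$ the *exposure* of industry $i$.

If $(F^G,F_i^S)$ and $\Gamma_i^S$ have full column rank, then $l_i$ is the number of specific factors, $S_i=\operatorname{col}(M_GF_i^S)$ and $A_i=\operatorname{col}(F^G\Gamma_i^{G\top}M_{\Gamma_i^S})$. FGP also require $(\Gamma_i^G,\Gamma_i^S)$ to have full column rank, which gives *full exposure*, $A_i=G$. We do not require this. Each industry's data reveal $U_i$, and the task is to recover $G$.

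### 2.2 On Identification

For any subspace $H$, the identity $C_i=P_HC_i+M_HC_i$ is a representation with global space $H$. It uses $\operatorname{rank}(M_HC_i)=r_i-\dim(U_i\cap H)$ specific factors, and no representation with global space $H$ uses fewer. Given a price $\lambda>0$, define the cost
$$c_\lambda(H)=\lambda\dim H+\sum_iw_i\{r_i-\dim(U_i\cap H)\}.\tag{2.2}$$
With equal weights and $\lambda=1/L$, it is proportional to the total number of factors. Let
$$\lambda^+=\min_{H\subsetneq G}\frac{\sum_iw_i\{a_i-\dim(A_i\cap H)\}}{g-\dim H},\qquad \lambda^-=\max_{0\ne H\subset G^\perp}\frac{\sum_iw_i\dim(S_i\cap H)}{\dim H},$$
with $\lambda^+=\infty$ if $g=0$ and $\lambda^-=0$ if $g=T$. Thus $\lambda^+$ is the smallest saving per global dimension, and $\lambda^-$ is the largest saving per dimension from enlarging $G$.

**Theorem 2.1.**

1. *The minimisers of $c_\lambda$ are closed under sums and intersections. If $\lambda<\lambda'$, every minimiser of $c_{\lambda'}$ lies in every minimiser of $c_\lambda$. The minimiser is unique for all but at most $T$ prices.*
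2. *$G$ is the unique minimiser if and only if $\lambda^-<\lambda<\lambda^+$.*
3. *Suppose that $F_i^S$ has $l_i^S\le d$ columns, that $T>g+d$, and that $(F_1^S,\dots,F_L^S)$ has a joint Lebesgue density given $F^G$ and the loadings. Then almost surely*
$$\lambda^-\le\max_iw_i+\frac{\sum_iw_il_i^S}{T-g-d}.$$
4. *If $1-\min_iw_i<\lambda<1$, the unique minimiser is $\bigcap_iU_i$.*

Part 4 places the intersection convention at one end of a chain of answers. Part 3 shows that much lower prices are admissible, whatever the dependence among the specific factors. For example, let the weights be equal and let the exposures be $L\ge g$ lines in general position in $G$. Then $\lambda^+=1/g$, so $G$ is identified at some price whenever the bound in part 3 is below $1/g$.

Unlike principal components, the minimisers are equivariant under every invertible linear transformation of the time dimension.

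### 2.3 On the Factor Structure

Minimising (2.2) with estimated $U_i$ would not work, since noise destroys the intersections. We work instead with
$$\widehat\Phi(\Theta)=\sum_iw_i\log\det(\tau^2I+\widehat U_i^\top\Theta\widehat U_i)-\lambda\log\det\Theta,\qquad 0\prec\Theta\preceq I_T,\tag{2.3}$$
where $\tau\in(0,1)$ is the noise level. Fix $\lambda\in(0,1)$, a bound $d\ge1$ on the $r_i$, and a preliminary estimator $\widehat\beta$.

**Step 1.** Let $\widehat U_i$ contain the left singular vectors of $Y_i-\sum_k\widehat\beta_kX_{ik}$ whose singular values exceed $\sqrt{\tau N_iT}$.

**Step 2.** Start from $\Theta_0=I_T$. Given $\Theta_k$, form
$$\widehat\Sigma_k=\sum_iw_i\widehat U_i(\tau^2I+\widehat U_i^\top\Theta_k\widehat U_i)^{-1}\widehat U_i^\top .$$
Obtain $\Theta_{k+1}$ by replacing each eigenvalue $s$ of $\widehat\Sigma_k$ with $\lambda/(s\vee\lambda)$. Stop at any $K\ge4d\{\log(\lambda\tau^2)\}^2$. Let $\widehat G$ be spanned by the eigenvectors of $\Theta_K$ with eigenvalues below $\tau$, and let $\widehat g=\dim\widehat G$.

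**Step 3.** Let $\widehat l_i$ be the number of singular values of $M_{\widehat G}P_{\widehat U_i}$ above $\sqrt\tau$. Let $\widehat S_i$ and $\widehat B_i$ be the corresponding left and right singular spaces, and let $\widehat A_i$ be the orthogonal complement of $\widehat B_i$ in $\widehat U_i$.

The first round of Step 2 is a pooled principal component analysis of standardised factors. Later rounds amplify only those directions that lie almost exactly in many $\widehat U_i$.

For subspaces $V$ and $H$, let $n_\alpha(V,H)$ be the largest dimension of a subspace of $V$ on which $\|M_Hv\|\le\alpha\|v\|$. Equivalently, it counts the singular values of $M_HV$ that are at most $\alpha$. In particular, $n_0(V,H)=\dim(V\cap H)$.

**Assumption 1.** We have $\max_ir_i\le d$, and for some $\alpha\in(0,1)$ and $\kappa\in(0,\lambda)$:

1. $\sum_iw_i\{a_i-n_\alpha(A_i,H)\}\ge(\lambda+\kappa)(g-\dim H)$ for all $H\subset G$;
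2. $\sum_iw_in_\alpha(S_i,H)\le(\lambda-\kappa)\dim H$ for all $H\subset G^\perp$;
3. $n_\alpha(U_i,G)=a_i$ for all $i$.

This is the identification condition with angles below $\alpha$ treated as zero. The next result makes that precise and gives sufficient conditions.

**Proposition 2.1.** *Let $\max_ir_i\le d$.*

1. *For given spaces, Assumption 1 holds for some $(\alpha,\kappa)$ if and only if $\lambda^-<\lambda<\lambda^+$.*
2. *Assumption 1.1 holds if exposure is full and $\lambda+\kappa\le1$. It also holds if $\sum_iw_iP_{A_i}\succeq(\lambda+\kappa+d\alpha^2)P_G$.*
3. *Assumption 1.2 holds if $\|\sum_iw_iP_{S_i}\|_2\le(\lambda-\kappa)(1-\alpha^2)$. It also holds if $\max_iw_i\le\lambda-\kappa$ and, for any set of at most $k=\lceil d/(\lambda-\kappa)\rceil$ industries, the matrix $(S_{i_1},S_{i_2},\dots)$ has full column rank and all singular values above $\alpha\sqrt k$.*
4. *Assumption 1.3 holds if $\sigma_{l_i}(M_GC_i)>\alpha\|C_i\|_2$ whenever $l_i\ge1$.*

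The setting of FGP corresponds to the first criteria in parts 2 and 3: exposure is full and $\|\sum_iw_iP_{S_i}\|_2\to_P0$. The second criterion in part 3 only excludes near-collinearity among a bounded number of industries. If the $S_i$ are lines with a common cosine $\rho\in[0,1)$, the relevant singular values are at least $\sqrt{1-\rho}$ for every $L$. For fixed $L$, they are also bounded away from zero in probability when all factors are independent Gaussian random walks, by the functional central limit theorem.

**Theorem 2.2.** *Let Assumption 1 hold, put $\Lambda=(2/\alpha)^{8d/\kappa}$, and suppose that $4\Lambda\tau\le1$. Let $\widehat U_1,\dots,\widehat U_L$ be any subspaces with $\|P_{\widehat U_i}-P_{U_i}\|_2\le\tau/\alpha$. Then Steps 2 and 3 give*
$$\widehat g=g,\qquad \widehat l_i=l_i\ \text{ for all } i,\qquad \|P_{\widehat G}-P_G\|_2\le\sqrt\Lambda\,\tau .$$

The theorem is deterministic, and neither $L$ nor $T$ enters $\Lambda$ or $K$. By Theorem 2.1(1) and Proposition 2.1(1), *every* collection of factor spaces satisfies Assumption 1 at all but at most $T$ prices, with $G$ taken to be the minimiser. The procedure therefore recovers that minimiser as the noise vanishes.

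### 2.4 On the Rate of Convergence

The bound in Theorem 2.2 is of the order of the error in a single industry. One more step averages the errors across industries.

**Step 4.** Set $\widetilde G=(I+\widehat\varphi)\widehat G$, where $\widehat\varphi$ minimises
$$\sum_iw_i\|M_{\widehat S_i}(M_{\widehat G}-\varphi)P_{\widehat A_i}\|^2\quad\text{subject to}\quad\varphi=M_{\widehat G}\varphi P_{\widehat G}.\tag{2.4}$$

From now on, $\tau=\underline N^{-1/2}+T^{-1/2}$.

**Assumption 2.**

1. The non-zero singular values of $C_i$ are at least $c\sqrt{N_iT}$ for a constant $c>0$.
2. The errors have mean zero, the covariance matrix of the vector of all $\varepsilon_{ijt}$ has bounded spectral norm, and $\max_i\|\mathcal E_i\|_2/\sqrt{N_iT}=O_P(\tau)$.
3. $\max_{i,k}\|X_{ik}\|_2/\sqrt{N_iT}=O_P(1)$ and $\|\widehat\beta-\beta_0\|=O_P(\tau)$.

Assumption 2.2 permits weak dependence in all three dimensions. Lemma 2.1 of FGP supplies an estimator with the rate in Assumption 2.3 under their conditions. That estimator treats each $C_i$ as an unrestricted low-rank matrix, so it does not require the layers to be separated first.

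**Theorem 2.3.** *Let Assumption 1 hold with $d,\lambda,\kappa,\alpha$ fixed, and let Assumption 2 hold. As $(\underline N,T)\to(\infty,\infty)$, with $L$ fixed or diverging:*

1. $\Pr(\widehat g=g,\ \widehat l_i=l_i\text{ for all }i)\to1$;
2. $\max_i\big(\|P_{\widehat A_i}-P_{A_i}\|_2+\|P_{\widehat S_i}-P_{S_i}\|_2\big)=O_P(\tau)$;
3. $\|P_{\widetilde G}-P_G\|_2=O_P\big(\mathbb N^{-1/2}+\underline N^{-1}+T^{-1}+\|\widehat\beta-\beta_0\|\big)$.

If $\mathbb N=O((\underline N\wedge T)^2)$ and $\|\widehat\beta-\beta_0\|=O_P(\mathbb N^{-1/2})$, the rate in part 3 is $\mathbb N^{-1/2}$. This is the rate of a regression on known loadings. It also matches the minimax lower bound that Yang and Ma (2025, Theorem 2) obtain under full exposure and Gaussian errors. By comparison, the bound of FGP for the global space is never smaller than $(\log\mathbb N/L)^{1/2}$.

## 3 An Example

Let $L\ge8$, $T\ge L+2$, and let all industries have the same size $N\ge2$. Take orthonormal vectors $u_1,u_2,u_3$, and unit vectors $e_1,\dots,e_L$ orthogonal to them with $e_i^\top e_j=-1/(L-1)$ for $i\ne j$. Put
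$$v_i=u_1\cos(\pi i/L)+u_2\sin(\pi i/L),\qquad s_i=(u_3+e_i)/\sqrt2 .$$
Choose $C_i$ with $C_iC_i^\top=NT(v_iv_i^\top+s_is_i^\top)$, and let $G=\operatorname{span}(u_1,u_2)$. Each industry responds to one mixture of two global shocks, and the specific factors have correlation close to one half.

**Proposition 3.1.**

1. *Assumption 1 holds with $d=2$, $\lambda=1/4$, $\kappa=1/8$ and $\alpha=1/6$.*
2. *$U_i\cap U_j=\{0\}$ for all $i\ne j$.*
3. *Exchanging $u_1$ and $u_3$ changes $G$, but leaves both $(\mathbb NT)^{-1}\sum_iC_iC_i^\top$ and $\sum_iw_iP_{U_i}$ unchanged.*

Even without noise, a rule based on intersections finds no global factor here, and no function of the two pooled matrices is correct in both models. Theorem 2.2 applies to both, with constants independent of $L$ and $T$.

## 4 Conclusion

The global layer of a hierarchical panel can be defined and recovered without weakly correlated specific factors and without full exposure. The condition that replaces them is that $G$ saves more specific factors per dimension than any enlargement of it would. With a fixed margin in this condition and strong factors, the global space can be estimated at the rate in Theorem 2.3.

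The results have three limits. The price $\lambda$ is an input, although every price in $(\lambda^-,\lambda^+)$ defines the same target. The constant $\Lambda$ is conservative, and under full exposure Yang and Ma (2025) have a better dependence on the angles. Finally, we have not studied finite-sample performance or re-estimated the manufacturing data.

## Appendix

### A.1 Notation and Outline

Let $B_i$ be the orthogonal complement of $A_i$ in $U_i$. Assumption 1.3 says that the $l_i$ singular values of $M_GB_i$ exceed $\alpha$. Assumption 1 remains true when $\alpha$ is lowered, and taking $H=0$ in Assumption 1.1 gives $g\le d/\lambda$.

Let $\Phi$ be (2.3) with $U_i$ in place of $\widehat U_i$, and put
$$\Phi_0=\Big(\sum_iw_ia_i-\lambda g\Big)\log\tau^2,\qquad \Theta^*=\tau^2P_G+M_G .$$
For $0\prec\Theta\preceq I$, let $G_\perp$ be an orthonormal basis of $G^\perp$ and define
$$\Theta_G=G^\top\Theta G,\qquad Q=(G_\perp^\top\Theta^{-1}G_\perp)^{-1}.$$
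Empty matrices have determinant one. We read $\|\Theta_G\|_2=0$ if $g=0$, and $\|Q^{-1}\|_2=1$ if $g=T$.

Lemmas A.1 and A.2 show that any near-minimiser of $\Phi$ reveals $G$. Lemma A.3 shows that Step 2 reaches such a point. Lemmas A.4 and A.5 are used for Steps 1 and 4.

### A.2 Preliminary Lemmas

**Lemma A.1.** *Under Assumption 1, let $\Sigma\succeq I$ act on $G$ and let $0\prec Q\preceq I$ act on $G^\perp$. Then*
$$\sum_iw_i\log\det(\alpha^{-2}A_i^\top\Sigma A_i)\ge(\lambda+\kappa)\log\det\Sigma,$$
$$\sum_iw_i\log\det(\alpha^{-2}S_i^\top QS_i)\ge(\lambda-\kappa)\log\det Q .$$

**Lemma A.2.** *Under Assumption 1, for any $\tau\in(0,1)$ and $0\prec\Theta\preceq I$, the inequality $\Phi(\Theta)\le\Phi_0+d\log(256/\alpha^4)$ implies*
$$(1+\tau^{-2}\|\Theta_G\|_2)\,\|Q^{-1}\|_2\le\Lambda .$$

**Lemma A.3.** *If $\tau\le1/2$ and $\dim\widehat U_i\le d$ for all $i$, then $\widehat\Phi(\Theta_K)\le\widehat\Phi(\Theta^*)+1$.*

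**Lemma A.4.** *Under Assumption 1, every matrix $\varphi=M_G\varphi P_G$ satisfies*
$$\|\varphi\|_2^2\le\Lambda\sum_iw_i\|M_{S_i}\varphi P_{A_i}\|^2 .$$

**Lemma A.5.** *Let $C$ have rank $r\ge1$ and column space $U$, put $\sigma=\sigma_r(C)$, and let $\|Z\|_2<\sigma/2$. The leading $r$-dimensional left singular space $\widehat U$ of $C+Z$ satisfies*
$$\|P_{\widehat U}-P_U\|_2\le2\|Z\|_2/\sigma,\qquad\|M_UP_{\widehat U}-M_UZC^+\|_2\le8\|Z\|_2^2/\sigma^2 .$$

### A.3 Proofs

**Proof of Theorem 2.1.**

(1) Minimisers exist because $c_\lambda$ takes finitely many values. For any subspaces,
$$\dim(U\cap H)+\dim(U\cap H')\le\dim(U\cap(H+H'))+\dim(U\cap H\cap H').$$
Hence
$$c_\lambda(H+H')+c_{\lambda'}(H\cap H')\le c_\lambda(H)+c_{\lambda'}(H')+(\lambda-\lambda')\{\dim H'-\dim(H\cap H')\}.\tag{A.1}$$
Let $H$ minimise $c_\lambda$ and $H'$ minimise $c_{\lambda'}$. If $\lambda=\lambda'$, then (A.1) shows that $H+H'$ and $H\cap H'$ are minimisers. If $\lambda<\lambda'$, it forces $H'\subset H$. At a price with several minimisers, the largest and smallest differ in dimension. By nestedness, this happens at most $T$ times.

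(2) For $H\subset G$,
$$c_\lambda(H)-c_\lambda(G)=\sum_iw_i\{a_i-\dim(A_i\cap H)\}-\lambda(g-\dim H).$$
For $H\subset G^\perp$,
$$c_\lambda(G+H)-c_\lambda(G)=\lambda\dim H-\sum_iw_i\dim(S_i\cap H).$$
So $\lambda^-<\lambda<\lambda^+$ holds exactly when $G$ strictly beats every other space that contains it or is contained in it. For general $H$, (A.1) gives
$$c_\lambda(H)-c_\lambda(G)\ge\{c_\lambda(H\cap G)-c_\lambda(G)\}+\{c_\lambda(H+G)-c_\lambda(G)\},$$
which is then positive unless $H=G$.

(3) Almost surely, $(M_GF_i^S)_{i\in I}$ has full column rank for every set $I$ with $\sum_{i\in I}l_i^S\le T-g$. For such a set, $\sum_{i\in I}\dim(S_i\cap H)\le\dim H$ for all $H$.

Order the industries by decreasing weight and cut the list greedily into consecutive sets of this kind. Then $\lambda^-$ is at most the sum, over these sets, of their largest weights. Every set $I$ but the last has $\sum_{i\in I}l_i^S>T-g-d$. The largest weight in the following set is therefore at most $\sum_{i\in I}w_il_i^S/(T-g-d)$. Summing proves the bound.

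(4) Part 2 holds for any subspace $G$, so apply it to $G=\bigcap_iU_i$. Then $\lambda^+\ge1$ and $\bigcap_iS_i=\{0\}$. For $H\subset G^\perp$, the codimensions of the spaces $S_i\cap H$ in $H$ sum to at least $\dim H$. Hence $\lambda^-\le1-\min_iw_i$. ∎

**Proof of Proposition 2.1.**

(1) Necessity follows from $n_\alpha\ge n_0$. For sufficiency, choose $\kappa\in(0,\lambda)$ with $\lambda^-\le\lambda-\kappa$ and $\lambda+\kappa\le\lambda^+$. Assumption 1.3 holds for small $\alpha$. Suppose that Assumption 1.1 or 1.2 fails at $(\alpha_m,H_m)$ with $\alpha_m\to0$. Along a subsequence, $H_m\to H$ with constant dimension. By continuity of singular values, eventually $n_{\alpha_m}(V,H_m)\le n_0(V,H)$ for each $V=A_i$ or $S_i$. This contradicts the choice of $\kappa$.

(2) Under full exposure, $n_\alpha(A_i,H)=\dim H$. For the second criterion, let $H\subsetneq G$ and note that
$$\operatorname{tr}\{P_{A_i}(P_G-P_H)\}=\|M_HA_i\|^2\le a_i-n_\alpha(A_i,H)+d\alpha^2.$$
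Average over $i$ and use $g-\dim H\ge1$.

(3) The first criterion follows from $\operatorname{tr}(P_{S_i}P_H)\ge(1-\alpha^2)n_\alpha(S_i,H)$. For the second, put $h=\dim H$. The case $h\ge k$ is immediate from $l_i\le d$, so let $h<k$.

If $\sum_in_\alpha(S_i,H)>h$, choose $h+1$ unit vectors from the $S_i$, orthogonal within each industry and each within $\alpha$ of $H$. They form a matrix $V$ with $\sigma_{h+1}(V)>\alpha\sqrt k$. But $P_HV$ has rank at most $h$ and $\|M_HV\|_2\le\alpha\sqrt k$, a contradiction. Thus $\sum_iw_in_\alpha(S_i,H)\le h\max_iw_i$.

(4) Since $M_GC_i=(M_GU_i)(U_i^\top C_i)$, we have $\sigma_{l_i}(M_GC_i)\le\sigma_{l_i}(M_GU_i)\|C_i\|_2$. ∎

**Proof of Lemma A.1.** Let $W$ be positive definite, and let $H_t$ be spanned by its eigenvectors with eigenvalues below $t$. Then $v^\top Wv\ge t\|M_{H_t}v\|^2$. For any subspace $V$, it follows that
$$\#\{\text{eigenvalues of }V^\top WV\text{ below }\alpha^2t\}\le n_\alpha(V,H_t).\tag{A.2}$$

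Take $W=\Sigma$. Each eigenvalue $\mu$ of $A_i^\top\Sigma A_i$ is at least one, so $\log(\mu/\alpha^2)=\int_1^\infty\mathbb I(\mu\ge\alpha^2t)\,dt/t$. By (A.2) and Assumption 1.1,
$$\sum_iw_i\log\det(\alpha^{-2}A_i^\top\Sigma A_i)\ge(\lambda+\kappa)\int_1^\infty(g-\dim H_t)\frac{dt}t=(\lambda+\kappa)\log\det\Sigma .$$

Take $W=Q$ and use $\log(\alpha^2/\mu)\le\int_0^1\mathbb I(\mu<\alpha^2t)\,dt/t$. By (A.2) and Assumption 1.2,
$$-\sum_iw_i\log\det(\alpha^{-2}S_i^\top QS_i)\le(\lambda-\kappa)\int_0^1\dim H_t\,\frac{dt}t=-(\lambda-\kappa)\log\det Q .\qquad∎$$

**Proof of Lemma A.2.** The matrix $Q$ is the Schur complement of $\Theta_G$ in $\Theta$. Therefore $\det\Theta=\det\Theta_G\det Q$, $Q\preceq I$, and
$$v^\top\Theta v\ge(G_\perp^\top v)^\top Q\,(G_\perp^\top v)\quad\text{for all }v.\tag{A.3}$$
Put $\Sigma=I+\tau^{-2}\Theta_G$, and regard $\Sigma$ and $Q$ as operators on $G$ and $G^\perp$.

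In the basis $(A_i,B_i)$, the leading block of $\tau^2I+U_i^\top\Theta U_i$ is $\tau^2A_i^\top\Sigma A_i$. The Schur complement of this block is the quadratic form
$$y\mapsto\min_x\{\tau^2\|x\|^2+\tau^2\|y\|^2+(A_ix+B_iy)^\top\Theta(A_ix+B_iy)\}.$$
By (A.3), it dominates $(M_GB_i)^\top Q(M_GB_i)$. Also $M_GB_i=S_iR_i$, where the square matrix $R_i$ has singular values above $\alpha$. Hence
$$\det(\tau^2I+U_i^\top\Theta U_i)\ge\tau^{2a_i}\alpha^{2l_i}\det(A_i^\top\Sigma A_i)\det(S_i^\top QS_i).$$
Now apply Lemma A.1, together with $a_i+2l_i\le2d$ and $\det\Theta\le\tau^{2g}\det\Sigma\det Q$. We obtain
$$\Phi(\Theta)\ge\Phi_0+\kappa\log\frac{\det\Sigma}{\det Q}+4d\log\alpha .$$
The hypothesis gives $\det\Sigma/\det Q\le\Lambda$. All eigenvalues of $\Sigma$ and $Q^{-1}$ are at least one, and the claim follows. ∎

**Proof of Lemma A.3.** Put $D=-\log(\lambda\tau^2)\ge1$ and $\Delta_k=\widehat\Phi(\Theta_k)-\widehat\Phi(\Theta^*)$. Since $\widehat\Sigma_k\preceq\tau^{-2}I$, all iterates have eigenvalues in $[\lambda\tau^2,1]$, as does $\Theta^*$. Moreover, $\Delta_0\le d\log(1+\tau^{-2})\le2dD$.

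By concavity of $\log\det$,
$$\widehat\Phi(\Theta)\le m_k(\Theta):=\widehat\Phi(\Theta_k)+\operatorname{tr}\{\widehat\Sigma_k(\Theta-\Theta_k)\}-\lambda\log\frac{\det\Theta}{\det\Theta_k}.$$
The function $m_k$ is convex. Its gradient at $\Theta_{k+1}$ is $-(\lambda I-\widehat\Sigma_k)_+$, which is supported on the space where $\Theta_{k+1}$ equals the identity. So $\Theta_{k+1}$ minimises $m_k$ over $0\prec\Theta\preceq I$. In particular, $\Delta_k$ is non-increasing.

Suppose that $\Delta_k>0$. Define
$$J=\log(\Theta_k^{-1/2}\Theta^*\Theta_k^{-1/2}),\qquad\Theta(s)=\Theta_k^{1/2}e^{sJ}\Theta_k^{1/2}.$$
Then $\|J\|_2\le D$, and $\Theta(s)\preceq(1-s)\Theta_k+s\Theta^*\preceq I$ for $s\in[0,1]$.

By the Cauchy–Binet formula in an eigenbasis of $J$, each $\det(\tau^2I+\widehat U_i^\top\Theta(s)\widehat U_i)$ is a non-negative combination of exponentials in $s$. Also $\log\det\Theta(s)$ is affine. Hence $s\mapsto\widehat\Phi(\Theta(s))$ is convex, and its derivative at zero satisfies
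$$\operatorname{tr}(WJ)-\lambda\operatorname{tr}J\le-\Delta_k,\qquad W=\Theta_k^{1/2}\widehat\Sigma_k\Theta_k^{1/2}.$$
Here $W\succeq0$ and $\operatorname{tr}W\le d$. For $sD\le1$ we have $e^{sJ}\preceq I+sJ+s^2D^2I$, so
$$\Delta_{k+1}\le m_k(\Theta(s))-\widehat\Phi(\Theta^*)\le\Delta_k-s\Delta_k+ds^2D^2 .$$
The choice $s=\Delta_k/(2dD^2)$ is admissible and gives $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(4dD^2)$. If $\Delta_K>0$, then $1/\Delta_k$ rises by at least $1/(4dD^2)$ in every round. Thus $\Delta_K\le4dD^2/K\le1$. ∎

**Proof of Theorem 2.2.** Since $\tau/\alpha<1$, the spaces $\widehat U_i$ and $U_i$ have equal dimension. Principal vectors give bases with $\|\widehat U_i-U_i\|_2\le\sqrt2\,\tau/\alpha$. For $0\prec\Theta\preceq I$, it follows that
$$\tau^2I+\widehat U_i^\top\Theta\widehat U_i\preceq5\alpha^{-2}(\tau^2I+U_i^\top\Theta U_i),$$
and likewise with $U_i$ and $\widehat U_i$ exchanged. Hence $|\widehat\Phi-\Phi|\le d\log(5/\alpha^2)$.

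Hadamard's inequality in the basis $(A_i,B_i)$ gives $\Phi(\Theta^*)\le\Phi_0+d\log2$. By Lemma A.3,
$$\Phi(\Theta_K)\le\Phi_0+1+d\log(50/\alpha^4)\le\Phi_0+d\log(256/\alpha^4).$$
Lemma A.2 therefore applies to $\Theta=\Theta_K$.

Apply the Courant–Fischer theorem to $\Theta$ on $G$ and to $\Theta^{-1}$ on $G^\perp$. It shows that $\Theta$ has $g$ eigenvalues at most $\|\Theta_G\|_2\le\Lambda\tau^2<\tau$, and $T-g$ eigenvalues at least $\|Q^{-1}\|_2^{-1}\ge\Lambda^{-1}>\tau$. Thus $\widehat g=g$. For a unit vector $v\in G$,
$$\|M_{\widehat G}v\|^2\le\|Q^{-1}\|_2\,v^\top\Theta v\le\|Q^{-1}\|_2\|\Theta_G\|_2\le\Lambda\tau^2,$$
which is the bound on $P_{\widehat G}$.

Finally,
$$\|M_{\widehat G}P_{\widehat U_i}-M_GP_{U_i}\|_2\le2\sqrt\Lambda\,\tau\le\sqrt\tau\le\alpha/2 .\tag{A.4}$$
The matrix $M_GP_{U_i}$ has $l_i$ singular values above $\alpha$, and the rest are zero. Weyl's inequality gives $\widehat l_i=l_i$. ∎

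**Proof of Lemma A.4.** By homogeneity, it suffices to show that $\|\varphi\|_2^2\le\Lambda$ whenever $\sum_iw_i\|M_{S_i}\varphi P_{A_i}\|^2\le1$. Keep all spaces fixed and let $\tau\downarrow0$. Put $H=(I+\tau\varphi)G$ and $\Theta=\tau^2P_H+M_H$.

For each column $a$ of $A_i$, choose $b\in B_i$ with $M_Gb=P_{S_i}\varphi a$. Then
$$a+\tau b-(I+\tau\varphi)(a+\tau P_Gb)=-\tau M_{S_i}\varphi a-\tau^2\varphi b .$$
The vector subtracted on the left lies in $H$, so
$$(a+\tau b)^\top(\tau^2I+\Theta)(a+\tau b)\le\tau^2\{2+\|M_{S_i}\varphi a\|^2+o(1)\}.$$
The vectors $a+\tau b$ and the columns of $B_i$ form a basis of $U_i$ with determinant one relative to $(A_i,B_i)$. Hadamard's inequality and $\log(2+x)\le\log2+x/2$ give
$$\Phi(\Theta)\le\Phi_0+d\log2+\tfrac12+o(1).$$
For small $\tau$, Lemma A.2 yields $\|\Theta_G\|_2\le\Lambda\tau^2$. On the other hand,
$$\|\Theta_G\|_2\ge\|M_HG\|_2^2=\frac{\tau^2\|\varphi\|_2^2}{1+\tau^2\|\varphi\|_2^2}.$$
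Divide by $\tau^2$ and let $\tau\downarrow0$. ∎

**Proof of Lemma A.5.** Let $R$ be the best rank-$r$ approximation of $C+Z$. Then $\|R-C\|_2\le2\|Z\|_2$ and $\|R^+\|_2\le2/\sigma$. Since $P_{\widehat U}=(C+Z)R^+$, we have $M_UP_{\widehat U}=M_UZR^+$, which gives the first bound. For matrices of equal rank, Wedin (1973) shows that $\|R^+-C^+\|_2\le2\|R^+\|_2\|C^+\|_2\|R-C\|_2$. This gives the second. ∎

**Proof of Theorem 2.3.** Put $Z_i=\mathcal E_i+\sum_k(\beta_{0k}-\widehat\beta_k)X_{ik}$ and fix $\eta>0$. By Assumption 2, in all large samples there is an event of probability at least $1-\eta$ on which $\max_i\|Z_i\|_2/\sqrt{N_iT}=O(\tau)$. We work on this event. All $O(\cdot)$ terms are in spectral norm and uniform in $i$.

(1) By Weyl's inequality, Step 1 selects exactly $r_i$ vectors. Lemma A.5 gives $P_{\widehat U_i}-P_{U_i}=O(\tau)$. After lowering $\alpha$ to a constant depending on $\eta$, the hypotheses of Theorem 2.2 hold in large samples. This proves part 1, and also $P_{\widehat G}-P_G=O(\tau)$.

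(2) The matrix $M_GP_{U_i}$ has column space $S_i$ and row space $B_i$. Apply Lemma A.5 to it and to its transpose, using (A.4). This gives $P_{\widehat S_i}-P_{S_i}=O(\tau)$ and $P_{\widehat B_i}-P_{B_i}=O(\tau)$. Part 2 follows because $P_{\widehat A_i}=P_{\widehat U_i}-P_{\widehat B_i}$.

(3) Write $G=(I+\varphi^*)\widehat G$ with $\varphi^*=M_{\widehat G}\varphi^*P_{\widehat G}=O(\tau)$. The matrix $\Pi=M_{\widehat G}-\varphi^*$ vanishes on $G$, so $\Pi=\Pi M_G$. Also $\Pi-M_G=O(\tau)$. Let
$$\rho_i=M_{\widehat S_i}\Pi P_{\widehat A_i},\qquad\psi=\widehat\varphi-\varphi^*.$$
The first-order condition of (2.4) gives
$$\sum_iw_i\|M_{\widehat S_i}\psi P_{\widehat A_i}\|^2=\operatorname{tr}\Big(\psi^\top\sum_iw_i\rho_i\Big)\le g\|\psi\|_2\Big\|\sum_iw_i\rho_i\Big\|_2 .$$
Apply Lemma A.4 to $M_G\psi P_G$, which differs from $\psi$ by $O(\tau)\|\psi\|_2$. By part 2 and the boundedness of $g$, the left side above is at least $\|\psi\|_2^2/(2\Lambda)$ in large samples. Every unit vector of $G$ lies within $\|\psi\|_2$ of $\widetilde G$, and the two spaces have equal dimension. Therefore
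$$\|P_{\widetilde G}-P_G\|_2\le\|\psi\|_2\le2g\Lambda\Big\|\sum_iw_i\rho_i\Big\|_2 .\tag{A.5}$$

Next insert $I=P_{U_i}+M_{U_i}$ in $\rho_i$. The first piece is
$$M_{\widehat S_i}\Pi P_{U_i}P_{\widehat A_i}=(M_{\widehat S_i}\Pi P_{S_i})(M_GP_{U_i}P_{\widehat A_i})=O(\tau^2),$$
because $M_{S_i}M_GP_{S_i}=0$ and $M_GP_{U_i}P_{A_i}=0$. For the second piece, $P_{\widehat A_i}=P_{\widehat U_i}P_{\widehat A_i}$ and Lemma A.5 give
$$M_{U_i}P_{\widehat A_i}=M_{U_i}Z_iC_i^+P_{A_i}+O(\tau^2),$$
whose leading term is $O(\tau)$. Since $M_{S_i}M_GM_{U_i}=M_{G+U_i}$, we conclude that
$$\sum_iw_i\rho_i=\Xi+O(\tau^2)+O_P(\|\widehat\beta-\beta_0\|),\qquad\Xi=\sum_iw_iM_{G+U_i}\mathcal E_iC_i^+P_{A_i}.$$

The matrix $\Xi=\Xi P_G$ is linear in the errors, with non-random coefficients. For unit vectors $u\in\mathbb R^T$ and $v\in G$, Assumptions 2.1 and 2.2 give
$$E(u^\top\Xi v)^2\le O(1)\sum_i\frac{w_i^2}{N_iT}=O\Big(\frac1{\mathbb NT}\Big).$$
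Summing over orthonormal bases of $\mathbb R^T$ and $G$ yields $E\|\Xi\|^2=O(\mathbb N^{-1})$. Part 3 now follows from (A.5), since $\tau^2\le2(\underline N^{-1}+T^{-1})$ and $\eta$ is arbitrary. ∎

**Proof of Proposition 3.1.**

(1) Here $A_i=\operatorname{span}(v_i)$ and $S_i=\operatorname{span}(s_i)$. We have $\sum_iw_iP_{A_i}=P_G/2$ and $3/8+2/36<1/2$, so Proposition 2.1(2) gives Assumption 1.1.

The Gram matrix of the $s_i$ has eigenvalues $L/2$ and $L/\{2(L-1)\}$. Every subfamily therefore has singular values at least $2^{-1/2}>4/6$. Since $w_i\le1/8$, Proposition 2.1(3) with $k=16$ gives Assumption 1.2. Assumption 1.3 holds because $s_i\perp G$.

(2) The $v_i$ span distinct lines in $G$, and the $s_i$ span distinct lines in $G^\perp$. A vector of $U_i\cap U_j$ thus has zero component in both $G$ and $G^\perp$.

(3) Since $\sum_ie_i=0$, both matrices equal
$$\frac12\sum_{k=1}^3u_ku_k^\top+\frac1{2L}\sum_ie_ie_i^\top .$$
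This is symmetric in $u_1$ and $u_3$, whereas the exchange turns $G$ into $\operatorname{span}(u_3,u_2)$. ∎
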